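\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[A short proof of null controllability]{A Short Proof of Null Controllability for Backward Stochastic Convection-Diffusion Equations with Dynamic Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Baroun, Boulite, Elgrou and Maniar proved that linear backward stochastic convection-diffusion equations with dynamic boundary conditions are null controllable from any interior open set, with an explicit bound on the cost. We give a shorter proof, with the same bound and under the same assumptions: a bounded $C^2$ domain, bounded adapted lower-order coefficients, and symmetric, uniformly elliptic, adapted bulk and surface diffusion matrices that are uniformly $C^1$ in time with Lipschitz values in space. We subtract from the adjoint state the solution of a strongly damped equation with the same sources. One energy estimate controls this solution, and the difference satisfies a deterministic Carleman estimate path by path. No auxiliary control problem is needed. The deterministic estimate is also proved, using a single multiplier.
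\end{abstract}
\maketitle

\section{Introduction and main results}

Global Carleman estimates have been a standard route to the null controllability of parabolic equations since the work of Fursikov and Imanuvilov \cite{FI}. They were extended to stochastic equations in \cite{BRT,TZ}. For dynamic boundary conditions with surface diffusion, the deterministic estimate is due to Maniar, Meyries and Schnaubelt \cite{MMS}; see \cite{KM} for drift terms and \cite{ACMO} for anisotropic diffusion. Baroun, Boulite, Elgrou and Maniar treated stochastic equations with these boundary conditions in \cite{BBEM0}, and backward equations with bounded convection terms in \cite{BBEM}.

In the setting of \cite{BBEM}, the adjoint equation has a drift source in $H^{-1}$ and a noise term that is only in $L^2$. The usual Carleman computation accepts neither. The proof in \cite{BBEM} overcomes this by the duality method of Imanuvilov and Yamamoto \cite{IY}, which Liu \cite{Liu} had used to derive stochastic Carleman estimates from deterministic ones. One solves a penalized control problem for an auxiliary backward equation, estimates the control, the state, its gradient and the martingale terms, passes to weak limits, and tests the adjoint equation against the limit. The later paper \cite{BEMR} also treats divergence sources by duality. A different reduction to deterministic theory is given by L\"u and Wang \cite{LW}, for forward equations with a second control in the noise.

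Here we reprove the main theorem of \cite{BBEM}, replacing that construction by a subtraction and one energy estimate. We begin with the setting.

Let $T>0$, let $G\subset\mathbb{R}^N$, $N\ge2$, be a bounded domain with $C^2$ boundary $\Gamma$ and outer unit normal $\nu$, and let $G_0\Subset G$ be open and nonempty. Write $Q=(0,T)\times G$, $\Sigma=(0,T)\times\Gamma$ and $Q_0=(0,T)\times G_0$. Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\cF,\mathbb{P})$, with augmented natural filtration $\{\cF_t\}$. A subscript $\cF$ on a function space indicates adapted processes, and a subscript $\cF_t$ indicates $\cF_t$-measurable variables. Set
\[
\LL=L^2(G)\times L^2(\Gamma),\qquad
\HH^j=\{(v,v_\Gamma)\in H^j(G)\times H^j(\Gamma): v|_\Gamma=v_\Gamma\},\quad j=1,2.
\]
The inner product and the norm of $\LL$ are written $(\cdot,\cdot)$ and $\|\cdot\|$.

The controlled system is
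\begin{equation}\label{back}
\left\{
\begin{aligned}
&dy+\dv(A\nabla y)\,dt=(a_1y+a_2Y+B\cdot\nabla y+\mathbf{1}_{G_0}u)\,dt+Y\,dW&&\text{in }Q,\\
&dy_\Gamma+\dv_\Gamma(A_\Gamma\nabla_\Gamma y_\Gamma)\,dt-\partial^A_\nu y\,dt\\
&\qquad\qquad=(b_1y_\Gamma+b_2\widetilde Y+B_\Gamma\cdot\nabla_\Gamma y_\Gamma)\,dt+\widetilde Y\,dW&&\text{on }\Sigma,\\
&y_\Gamma=y|_\Gamma&&\text{on }\Sigma,\\
&(y,y_\Gamma)(T)=(y_T,y_{\Gamma,T}).
\end{aligned}\right.
\end{equation}
Here $\partial_\nu^Ay=A\nabla y\cdot\nu$, $\nabla_\Gamma$ is the tangential gradient, and $-\dv_\Gamma$ is its adjoint. The following assumptions are in force throughout.
\begin{enumerate}
\item The $N\times N$ matrices $A$ and $A_\Gamma$ are symmetric. Their entries belong to $L^\infty_\cF(\Omega;C^1([0,T];W^{1,\infty}(G)))$ and $L^\infty_\cF(\Omega;C^1([0,T];W^{1,\infty}(\Gamma)))$, respectively.
\item For some $\beta>0$, we have $A\xi\cdot\xi\ge\beta|\xi|^2$ and $A_\Gamma\xi\cdot\xi\ge\beta|\xi|^2$ for all $\xi$, everywhere.
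\item The coefficients $a_1,a_2,B$ on $Q$ and $b_1,b_2,B_\Gamma$ on $\Sigma$ are adapted and essentially bounded, with supremum norms $|\cdot|_\infty$.
\end{enumerate}
The letters $c$ and $C$ stand for positive constants determined by $G$, $G_0$, $\beta$ and an upper bound for the norms in (1). They have no other dependence on $T$, and none on the coefficients in (3).

\begin{thm}[{\cite[Theorem 1.1]{BBEM}}]\label{thm1}
Assume \textup{(1)--(3)}, and put
\begin{align*}
K={}&1+\frac1T+|a_1|_\infty^{2/3}+|b_1|_\infty^{2/3}+T\big(|a_1|_\infty+|b_1|_\infty\big)\\
&+(1+T)\big(|a_2|_\infty^2+|B|_\infty^2+|b_2|_\infty^2+|B_\Gamma|_\infty^2\big).
\end{align*}
For each $(y_T,y_{\Gamma,T})\in L^2_{\cF_T}(\Omega;\LL)$, there is $u\in L^2_\cF(0,T;L^2(G_0))$ for which the solution of \eqref{back} has $(y,y_\Gamma)(0)=(0,0)$ almost surely, and
\begin{equation}\label{cost}
\E\int_{Q_0}u^2\,dx\,dt\le e^{CK}\,\E\|(y_T,y_{\Gamma,T})\|^2.
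\end{equation}
\end{thm}

It is convenient to regard a pair $(v,v_\Gamma)$ as one function $v$ on $\overline G=G\cup\Gamma$. Then $\LL=L^2(\overline G,m)$, where $dm=dx+d\sigma$ and $\sigma$ is the surface measure. With this convention, put
\begin{gather*}
Dv=(\nabla v,\nabla_\Gamma v_\Gamma),\qquad \bA=(A,A_\Gamma),\qquad \bB=(B,B_\Gamma),\\
\ba=(a_1,b_1),\qquad \bb=(a_2,b_2).
\end{gather*}
Let $\HH^{-1}$ be the dual of $\HH^1$. Define $D^*:(\LL)^N\to\HH^{-1}$ and $L=L(\omega,t)$ by
\[
\langle D^*F,v\rangle=\int_{\overline G}F\cdot Dv\,dm,\qquad Lv=D^*(\bA Dv).
\]
For $v\in\HH^2$, Green's formula gives
\[
Lv=-\dv(A\nabla v)\ \text{ in }G,\qquad
Lv=-\dv_\Gamma(A_\Gamma\nabla_\Gamma v)+\partial_\nu^Av\ \text{ on }\Gamma.
\]
Writing $Y$ for $(Y,\widetilde Y)$ and $y_T$ for $(y_T,y_{\Gamma,T})$, the weak form of \eqref{back} is
\begin{equation}\label{back2}
dy-Ly\,dt=(\ba y+\bb Y+\bB\cdot Dy+\mathbf{1}_{G_0}u)\,dt+Y\,dW,\qquad y(T)=y_T.
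\end{equation}
Its adjoint is
\begin{equation}\label{adj}
dz+Lz\,dt=-\big(\ba z+D^*(z\bB)\big)\,dt-\bb z\,dW,\qquad z(0)=z_0.
\end{equation}
Theorem \ref{thm1} will follow from the observability of this equation.

\begin{thm}[{\cite[Theorem 1.2]{BBEM}}]\label{thm2}
Assume \textup{(1)--(3)}. If $z$ solves \eqref{adj} with $z_0\in L^2_{\cF_0}(\Omega;\LL)$, then
\begin{equation}\label{obs}
\E\|z(T)\|^2\le e^{CK}\,\E\int_{Q_0}z^2\,dx\,dt.
\end{equation}
\end{thm}

\begin{rmk}
The idea of the proof is as follows. Let $\theta$ be the Carleman weight and $s(t)$ its large parameter. Let $w$ solve the equation with the same right-hand side as $z$, with zero initial value, and with $L$ replaced by $L+\Lambda s^2$. For a large constant $\Lambda$, the damping dominates the derivatives of the weight, so an ordinary energy estimate bounds $\theta s^2w$ in $L^2$. The difference $q=z-w$ solves
\[
q_t+Lq=\Lambda s^2w.
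\]
This equation has neither noise nor a divergence term. The deterministic Carleman estimate for $q$ requires exactly the bound on $\theta s^2w$ just obtained.
\end{rmk}

\begin{rmk}
The splitting is adapted from two known devices. Splitting off the solution of an equation with a large coercive potential is used for elliptic Carleman estimates by R\"uland and her coauthors; see \cite{KRS,CR}. Subtracting a strongly damped Ornstein--Uhlenbeck process to obtain a pathwise equation is familiar from the theory of random attractors \cite{CF}. What we add is that one such subtraction, with damping $\Lambda s(t)^2$, removes the noise and the bulk and surface divergence terms together, with the powers of $s$ needed for \eqref{cost}.
\end{rmk}

\begin{rmk}
The deterministic Carleman estimate is quoted in \cite{BBEM}. We prove it under (1) and (2), so that no Carleman estimate or controllability result is assumed. The computation is a compact version of those in \cite{FI,MMS,ACMO}, and the use of surface diffusion to absorb the tangential gradient comes from \cite{MMS}. We take from the literature only the standard existence and regularity theory recalled in Section \ref{sec2} and the weight function of \cite{FI}.
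\end{rmk}

Section \ref{sec2} collects the facts about solutions that we use. Section \ref{sec3} contains the Carleman estimates and the proof of Theorem \ref{thm2}. The control is constructed in Section \ref{sec4}.

\section{Well-posedness and regularity}\label{sec2}

Smooth functions are dense in $L^2(\overline G,m)$, so $\HH^1\subset\LL\subset\HH^{-1}$ is a Gelfand triple. The next lemma is the standard variational theory in such a triple. See \cite{KR} for forward equations and It\^o's formula, and \cite{Zhou} and \cite[Proposition 3.2]{DM} for backward equations. Put
\[
\mathcal{S}=L^2_\cF(0,T;\HH^1)\cap L^2_\cF(\Omega;C([0,T];\LL)).
\]

\begin{lm}\label{lmwp}
Let $P:\HH^1\to\HH^{-1}$ be an adapted, uniformly bounded family of linear operators with $\langle Pv,v\rangle\ge\delta|v|_{\HH^1}^2-\delta^{-1}\|v\|^2$ for some $\delta>0$. Let $b$ be a bounded adapted function, $\Phi\in L^2_\cF(0,T;\HH^{-1})$ and $g\in L^2_\cF(0,T;\LL)$. Given $z(0)\in L^2_{\cF_0}(\Omega;\LL)$ and $y(T)\in L^2_{\cF_T}(\Omega;\LL)$, the equations
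\[
dz+Pz\,dt=\Phi\,dt+(bz+g)\,dW,\qquad dy-Py\,dt=(bY+\Phi)\,dt+Y\,dW
\]
have unique solutions $z\in\mathcal S$ and $(y,Y)\in\mathcal S\times L^2_\cF(0,T;\LL)$.

If $z_1,z_2\in\mathcal S$ and $dz_i=\Phi_i\,dt+g_i\,dW$, with $\Phi_i,g_i$ in the above spaces, then
\begin{equation}\label{ito}
\E(z_1,z_2)\Big|_0^t=\E\int_0^t\big[\langle\Phi_1,z_2\rangle+\langle\Phi_2,z_1\rangle+(g_1,g_2)\big]\,d\tau,\qquad 0\le t\le T.
\end{equation}
\end{lm}

By (1)--(3) and Young's inequality, this covers every stochastic equation in the paper.

The next lemma serves only to justify integrations by parts. In its statement, and in Lemma \ref{lmmult} and Proposition \ref{propdet}, the sample point $\omega$ is fixed outside the null set on which the bounds in (1) fail. The constants do not depend on $\omega$.

\begin{lm}\label{lmreg}
If $q\in L^2(0,T;\HH^1)$ and $q_t+Lq\in L^2(0,T;\LL)$, then
\[
tq\in\mathcal{W}:=H^1(0,T;\LL)\cap L^2(0,T;\HH^2).
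\]
\end{lm}

\begin{proof}
The form of $L$ is bounded, symmetric, coercive up to a multiple of $\|\cdot\|^2$, and $C^1$ in time. For such forms, Lions' theorem \cite[Chapter IV, Th\'eor\`eme 6.1]{Lions} says that a solution with zero initial value and source in $L^2(0,T;\LL)$ lies in $H^1(0,T;\LL)$. It applies to $tq$, and therefore also $L(tq)\in L^2(0,T;\LL)$. It remains to show that
\begin{equation}\label{ell}
|v|_{\HH^2}\le C\big(\|Lv\|+|v|_{\HH^1}\big)\qquad\text{if }v\in\HH^1\text{ and }Lv\in\LL.
\end{equation}
We use the $H^2$ regularity of weak solutions of elliptic equations with Lipschitz coefficients and $L^2$ source. It holds in the interior, and up to a $C^2$ boundary for Dirichlet data in $H^{3/2}(\Gamma)$, the trace space of $H^2(G)$; see \cite[Theorems 8.8 and 8.12]{GT}.

Since $\dv(A\nabla v)\in L^2(G)$, we have $\partial_\nu^Av\in H^{-1/2}(\Gamma)$, and so
\[
v_\Gamma-\dv_\Gamma(A_\Gamma\nabla_\Gamma v_\Gamma)=v_\Gamma+(Lv)_\Gamma-\partial_\nu^Av\in H^{-1/2}(\Gamma).
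\]
The inverse of the operator on the left maps $H^{-1}(\Gamma)$ to $H^1(\Gamma)$. By interior regularity in charts, it maps $L^2(\Gamma)$ to $H^2(\Gamma)$. Interpolation gives $v_\Gamma\in H^{3/2}(\Gamma)$, and hence $v\in H^2(G)$. Now $\partial_\nu^Av\in L^2(\Gamma)$, so $v_\Gamma\in H^2(\Gamma)$. Each step comes with the corresponding norm bound, which proves \eqref{ell}.
\end{proof}

\section{Global Carleman estimates and proof of Theorem \ref{thm2}}\label{sec3}

We write $\iint$ for the integral over $(0,T)\times\overline G$ with respect to $dm\,dt$. It includes both the bulk and the surface.

Choose a ball $G_1\Subset G_0$ and $\chi\in C_c^\infty(G_0;[0,1])$ with $\chi=1$ on $G_1$. By \cite[Lemma 1.1]{FI}, there is $\psi\in C^2(\overline G)$ that is positive in $G$, vanishes on $\Gamma$, and has no critical point in $\overline G\setminus G_1$. For $\mu\ge1$ and $\lambda>0$, set
\[
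\phi=e^{\mu\psi},\qquad \rho=\phi-2\max_{\overline G}\phi\le-1,\qquad s(t)=\frac{\lambda}{t(T-t)},\qquad \theta=e^{s\rho}.
\]
If $R\ge1$ and $\lambda\ge R(T+T^2)$, then
\begin{equation}\label{s}
s\ge\frac{4\lambda}{T^2}\ge4R,\qquad |s'|\le\frac{Ts^2}{\lambda}\le\frac{s^2}{R},\qquad |s''|\le\frac{2T^2s^3}{\lambda^2}\le\frac{2s^3}{R}.
\end{equation}

\subsection{Deterministic Carleman estimate}
On $\overline G$, define
\[
X=A\nabla\phi,\qquad \gamma=A\nabla\psi\cdot\nabla\psi,\qquad h=\mu^2\phi\,(2\gamma+\chi).
\]
These are Lipschitz in $x$. For a constant $k>0$, put
\[
Mv=\begin{cases}2X\cdot\nabla v+hv&\text{in }G,\\ kv&\text{on }\Gamma,\end{cases}
\qquad
p=\begin{cases}X\cdot\nabla\phi&\text{in }G,\\ 0&\text{on }\Gamma.\end{cases}
\]
The terms containing $\chi$ and $k$ allow the multiplier $M$ to control the gradient on $G_1$ and on $\Gamma$, so that these sets need no separate estimates.

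\begin{lm}\label{lmmult}
One can fix $\mu$ and $k$, with the same dependence as $C$, so that for all $t\in[0,T]$ and $v\in\HH^2$,
\begin{align}
(Lv,Mv)&\ge c\|Dv\|^2-C\|v\|^2,\label{m1}\\
-(pv,Mv)&\ge c\|v\|^2-C\int_{G_0}v^2\,dx,\label{m2}\\
|(\rho v,Mv)|&\le C\|v\|^2.\label{m3}
\end{align}
\end{lm}

\begin{proof}
Write $\partial_X=X\cdot\nabla$. Since $A$ is symmetric,
\[
2A\nabla v\cdot\partial_X\nabla v=\partial_X(A\nabla v\cdot\nabla v)-(\partial_XA)\nabla v\cdot\nabla v.
\]
Integration by parts therefore gives
\begin{equation}\label{rellich}
(Lv,Mv)=\int_G\big(E_G+vA\nabla v\cdot\nabla h\big)\,dx+\int_\Gamma\big(E_\Gamma+(k-h)v\,\partial_\nu^Av\big)\,d\sigma,
\end{equation}
where
\begin{align*}
E_G&=2\sum_{i,j}(A\nabla v)_i\,(\partial_iX_j)\,\partial_jv-(\partial_XA)\nabla v\cdot\nabla v+(h-\dv X)A\nabla v\cdot\nabla v,\\
E_\Gamma&=(X\cdot\nu)A\nabla v\cdot\nabla v-2(X\cdot\nabla v)\,\partial_\nu^Av+kA_\Gamma\nabla_\Gamma v\cdot\nabla_\Gamma v.
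\end{align*}
Likewise, for any Lipschitz function $U$ on $\overline G$,
\begin{equation}\label{zero}
-\int_GUv\,Mv\,dx=\int_G\big(\dv(UX)-hU\big)v^2\,dx-\int_\Gamma U(X\cdot\nu)v^2\,d\sigma.
\end{equation}

\emph{Choice of $\mu$.} We have $X=\mu\phi A\nabla\psi$, so
\[
\partial_iX_j=\mu^2\phi\,\partial_i\psi\,(A\nabla\psi)_j+O(\mu\phi),
\]
with an implied constant independent of $\mu$. Taking $U=X\cdot\nabla\phi=\mu^2\phi^2\gamma$, we find
\begin{align*}
E_G&=\mu^2\phi\big[2(A\nabla\psi\cdot\nabla v)^2+(\gamma+\chi)A\nabla v\cdot\nabla v+O(\mu^{-1})|\nabla v|^2\big],\\
\dv(UX)-hU&=\mu^4\phi^3\big[\gamma^2-\gamma\chi+O(\mu^{-1})\big].
\end{align*}
Now $\gamma+\chi\ge c$ on $\overline G$, and $\chi=0$ outside $G_0$. Hence we can fix $\mu$ so large that
\begin{equation}\label{bulk}
E_G\ge c|\nabla v|^2,\qquad \dv(UX)-hU\ge c-C\mathbf{1}_{G_0}\qquad\text{a.e.\ in }G.
\end{equation}

\emph{Choice of $k$.} On $\Gamma$ we have $\nabla\phi=-\kappa\nu$ with $c\le\kappa\le C$. Thus $X=-\kappa A\nu$ and $X\cdot\nabla v=-\kappa\,\partial_\nu^Av$. Put $\alpha=A\nu\cdot\nu\ge\beta$. The expression $\alpha A\xi\cdot\xi-(A\xi\cdot\nu)^2$ does not change when a multiple of $\nu$ is added to $\xi$. Comparing $\xi=\nabla v$ with $\xi=\nabla_\Gamma v$ gives
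\[
\alpha A\nabla v\cdot\nabla v\le(\partial_\nu^Av)^2+C|\nabla_\Gamma v|^2.
\]
Consequently $E_\Gamma\ge\kappa(\partial_\nu^Av)^2+(k\beta-C)|\nabla_\Gamma v|^2$, with $C$ independent of $k$. Once $k$ is fixed large enough, we have
\begin{equation}\label{surf}
E_\Gamma\ge c(\partial_\nu^Av)^2+|\nabla_\Gamma v|^2,\qquad -U(X\cdot\nu)=\kappa^3\alpha^2\ge c\qquad\text{on }\Gamma.
\end{equation}

Insert \eqref{bulk} and \eqref{surf} in \eqref{rellich}, and apply Young's inequality to the two terms with an undifferentiated factor $v$. This proves \eqref{m1}. Inserting them in \eqref{zero} proves \eqref{m2}. Finally, \eqref{m3} follows from \eqref{zero} with $U=\rho$ and from $Mv=kv$ on $\Gamma$.
\end{proof}

The numbers $\mu$ and $k$ keep these values from now on.

\begin{prop}\label{propdet}
There is $R_0\ge1$, with the same dependence as $C$, with the following property. If $\lambda\ge R_0(T+T^2)$, $q\in L^2(0,T;\HH^1)$ and $q_t+Lq=f\in L^2(0,T;\LL)$, then
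\begin{equation}\label{det}
\iint\theta^2s^3q^2\le C\int_{Q_0}\theta^2s^3q^2\,dx\,dt+C\iint\theta^2f^2.
\end{equation}
\end{prop}

\begin{proof}
Let $\lambda\ge R(T+T^2)$ with $R\ge1$, and put
\[
v=\theta q,\qquad Sv=Lv-(s^2p+s'\rho)v,\qquad I=\iint\big(s|Dv|^2+s^3v^2\big).
\]
The weight $\theta$ vanishes to infinite order at $t=0$ and $t=T$. By Lemma \ref{lmreg}, $s^jv\in\mathcal W$ for every $j$, so all the integrals below are finite.

Since $\theta\nabla q=\nabla v-sv\nabla\phi$ and $\nabla_\Gamma\theta=0$, the equation for $q$ reads
\[
\theta f=\begin{cases}v_t+Sv+2sX\cdot\nabla v+s(\dv X)v&\text{in }G,\\ v_t+Sv-s(X\cdot\nu)v&\text{on }\Gamma.\end{cases}
\]
In both cases $|Sv+v_t+sMv|\le\theta|f|+Cs|v|$. The inequality $4\xi\zeta\le(\xi+\zeta)^2$ and \eqref{s} then give
\begin{equation}\label{d1}
\int_0^T(Sv,v_t+sMv)\,dt\le\iint\theta^2f^2+\frac CRI.
\end{equation}
Integrating by parts in time, and using (1) and \eqref{s}, we get
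\begin{equation}\label{d2}
\int_0^T(Sv,v_t)\,dt=\frac12\iint\big[(s^2p+s'\rho)_t\,v^2-\bA_tDv\cdot Dv\big]\ge-\frac CRI.
\end{equation}
The identity here is clear when $tq\in C^1([0,T];\HH^2)$, and extends by density to $tq\in\mathcal W$. Next, multiply \eqref{m1}, \eqref{m2} and \eqref{m3} by $s$, $s^3$ and $s|s'|$, respectively. With \eqref{s}, this yields
\begin{equation}\label{d3}
\int_0^T(Sv,sMv)\,dt\ge cI-\frac CRI-C\int_{Q_0}s^3v^2\,dx\,dt.
\end{equation}
Add \eqref{d2} and \eqref{d3} and compare with \eqref{d1}. For $R=R_0$ large enough, $cI$ absorbs the terms $CI/R$, and \eqref{det} follows.
\end{proof}

\subsection{Stochastic Carleman estimate}
We now carry out the splitting described in the introduction.

\begin{thm}\label{thmcar}
Assume \textup{(1)} and \textup{(2)}. Let $f,g\in L^2_\cF(0,T;\LL)$ and $F\in L^2_\cF(0,T;(\LL)^N)$, and let $z\in\mathcal S$ satisfy
\[
dz+Lz\,dt=(f+D^*F)\,dt+g\,dW.
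\]
Then, for every $\lambda\ge R_0(T+T^2)$,
\begin{equation}\label{car}
\E\iint\theta^2s^3z^2\le C\,\E\int_{Q_0}\theta^2s^3z^2\,dx\,dt+C\,\E\iint\theta^2\big(f^2+s^2|F|^2+s^2g^2\big).
\end{equation}
\end{thm}

\begin{proof}
We truncate $s$ so that the damping is bounded. For $n\ge4$, put
\[
s_n=\min(s,n),\qquad \theta_n=e^{s_n\rho},\qquad \eta=s_n^2\theta_n^2.
\]
By \eqref{s}, $s_n\ge4$ and $|s_n'|\le s_n^2$ almost everywhere. Hence
\begin{equation}\label{eta}
|\eta_t|\le Cs_n^2\eta,\qquad |D\eta|\le Cs_n\eta.
\end{equation}
For a constant $\Lambda$ to be chosen, let $w\in\mathcal S$ be the solution of
\[
dw+(L+\Lambda s_n^2)w\,dt=(f+D^*F)\,dt+g\,dW,\qquad w(0)=0.
\]

\emph{Step 1. Energy estimate for $w$.} The function $\eta^{1/2}$ is deterministic, and it is continuous and piecewise $C^1$ on $[0,T]$ with values in $C^1(\overline G)$. So \eqref{ito} applies to $z_1=z_2=\eta^{1/2}w$. Dropping the nonnegative term at time $T$, we obtain
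\begin{equation}\label{energy}
\begin{aligned}
&2\,\E\iint\eta\big(\bA Dw\cdot Dw+\Lambda s_n^2w^2\big)\\
&\quad\le\E\iint\big[\eta_tw^2-2w\bA Dw\cdot D\eta+2\eta fw+2F\cdot(\eta Dw+wD\eta)+\eta g^2\big].
\end{aligned}
\end{equation}
By \eqref{eta} and Young's inequality, the last integrand is at most
\[
\eta\big[\beta|Dw|^2+C_1s_n^2w^2+s_n^{-2}f^2+C_1|F|^2+g^2\big],
\]
where $C_1\ge1$ has the same dependence as $C$. In particular, it is independent of $\Lambda$, $n$ and $\lambda$. The choice $\Lambda=C_1$ gives
\begin{equation}\label{w}
\E\iint\theta_n^2s_n^4w^2\le J_n:=\E\iint\theta_n^2\big(f^2+s_n^2|F|^2+s_n^2g^2\big).
\end{equation}

\emph{Step 2. Pathwise estimate for $z-w$.} Almost surely, $q=z-w$ belongs to $L^2(0,T;\HH^1)$ and satisfies
\[
q_t+Lq=\Lambda s_n^2w.
\]
Apply Proposition \ref{propdet} to each path. Using $z^2\le2q^2+2w^2$ on the left and $q^2\le2z^2+2w^2$ on the right, we get
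\[
\iint\theta^2s^3z^2\le C\int_{Q_0}\theta^2s^3z^2\,dx\,dt+C\iint\theta^2(s^3+s_n^4)w^2.
\]
Since $\rho\le-1$, the functions $\tau\mapsto e^{2\tau\rho}$ and $\tau\mapsto\tau^3e^{2\tau\rho}$ decrease for $\tau\ge4$. Therefore $\theta^2(s^3+s_n^4)\le2\theta_n^2s_n^4$. Taking expectations and using \eqref{w}, we find
\[
\E\iint\theta^2s^3z^2\le C\,\E\int_{Q_0}\theta^2s^3z^2\,dx\,dt+CJ_n.
\]
Only $J_n$ depends on $n$ here. As $\theta_n\le s_n\theta_n\le1$, dominated convergence gives \eqref{car} when $n\to\infty$.
\end{proof}

\begin{rmk}
The estimate in \cite[Theorem 3.1]{BBEM} also has gradient terms on its left-hand side. We do not need them, but they follow from the same computation. Write \eqref{energy} for $z$, with $\Lambda=0$ and with the weight $\eta=s\theta^2$, which vanishes at $t=0$. Young's inequality gives
\[
\E\iint\theta^2s|Dz|^2\le C\,\E\iint\theta^2\big(s^3z^2+s^{-1}f^2+s|F|^2+sg^2\big),
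\]
so this term may be added to the left-hand side of \eqref{car}.
\end{rmk}

\subsection{Proof of Theorem \ref{thm2}}
Put
\[
r=|\ba|_\infty^{2/3}+|\bb|_\infty^2+|\bB|_\infty^2,\qquad \lambda=R_1\big(T+T^2(1+r)\big),
\]
where $R_1\ge R_0$. Apply Theorem \ref{thmcar} with $f=-\ba z$, $F=-z\bB$ and $g=-\bb z$. Since $s\ge4\lambda/T^2\ge R_1r$,
\[
f^2+s^2|F|^2+s^2g^2\le(r^3+rs^2)z^2\le\frac{2}{R_1}s^3z^2.
\]
Also $\theta^2s^3\le s^3e^{-2s}\le1$, so the left-hand side of \eqref{car} is finite. Fix $R_1$, with the same dependence as $C$, so large that this side absorbs the source terms. Then
\[
\E\iint\theta^2s^3z^2\le C\,\E\int_{Q_0}z^2\,dx\,dt.
\]
For $T/4\le t\le3T/4$ we have $1\le s\le6\lambda/T^2\le CK$, and hence $\theta^2s^3\ge e^{-CK}$. As $K\ge1$, it follows that
\begin{equation}\label{mid}
\int_{T/4}^{3T/4}\E\|z(t)\|^2\,dt\le e^{CK}\,\E\int_{Q_0}z^2\,dx\,dt.
\end{equation}
By \eqref{ito} and Young's inequality, for almost every $t$,
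\begin{align*}
\frac{d}{dt}\E\|z\|^2&=\E\int_{\overline G}\big[-2\bA Dz\cdot Dz-2z\bB\cdot Dz+(\bb^2-2\ba)z^2\big]\,dm\\
&\le C\big(|\ba|_\infty+|\bb|_\infty^2+|\bB|_\infty^2\big)\E\|z\|^2\le\frac{CK}{T}\,\E\|z\|^2.
\end{align*}
Thus $\E\|z(T)\|^2\le e^{CK}\E\|z(t)\|^2$ for all $t\in[0,T]$. Average this over $(T/4,3T/4)$, and use \eqref{mid} and $2/T\le e^{2K}$. This proves \eqref{obs}.\qed

\section{Proof of Theorem \ref{thm1}}\label{sec4}

The last step is the classical passage from observability to controllability. Let $(y,Y)$ solve \eqref{back2} and let $z$ solve \eqref{adj}. In \eqref{ito} for the pair $y,z$, the terms containing $L$, $\ba$, $\bb$ and $\bB$ cancel, leaving
\begin{equation}\label{dual}
\E(y_T,z(T))-\E(y(0),z_0)=\E\int_{Q_0}uz\,dx\,dt.
\end{equation}
As $z_0$ ranges over $L^2_{\cF_0}(\Omega;\LL)$, the restrictions $z|_{Q_0}$ form a linear subspace of the Hilbert space $L^2_\cF(0,T;L^2(G_0))$. By \eqref{obs}, the map
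\[
z|_{Q_0}\longmapsto\E(y_T,z(T))
\]
is a well-defined linear functional on this subspace, with squared norm at most $e^{CK}\E\|y_T\|^2$. Extend it to the closure of the subspace. The Riesz theorem provides $u\in L^2_\cF(0,T;L^2(G_0))$ that satisfies \eqref{cost} and
\[
\E\int_{Q_0}uz\,dx\,dt=\E(y_T,z(T))\qquad\text{for every }z_0.
\]
With this control, \eqref{dual} gives $\E(y(0),z_0)=0$ for every $z_0\in L^2_{\cF_0}(\Omega;\LL)$. Taking $z_0=y(0)$ shows that $y(0)=0$ in $\LL$ almost surely, so both the bulk and the surface components vanish.\qed

\end{document}
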